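\documentclass{article}

\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\setenumerate{label = (\alph*)}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\bfY}{\mathbf{Y}}
\newcommand*{\bfm}{\mathbf{m}}
\newcommand*{\bfr}{\mathbf{r}}
\newcommand*{\bfu}{\mathbf{u}}
\newcommand*{\bfv}{\mathbf{v}}
\newcommand*{\bfw}{\mathbf{w}}
\newcommand*{\bfz}{\mathbf{z}}
\newcommand*{\bfzero}{\mathbf{0}}
\newcommand*{\calK}{\mathcal{K}}
\newcommand*{\calW}{\mathcal{W}}
\newcommand*{\inv}{^{-1}}
\newcommand*{\tran}{^{\mathsf{t}}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\sigminp}{\sigma_{\mathrm{min}}^+}
\newcommand*{\whw}{\widehat{\bfw}}
\newcommand*{\whbbX}{\widehat{\mathbb{X}}}
\newcommand*{\Slin}{S^{\mathrm{lin}}}
\newcommand*{\Sint}{S^{\mathrm{int}}}

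\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}

\title{One Contraction for Two Moments: A Short Convergence Proof for Gradient
Descent with Random Data Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of the theorem of Clara and Mash'al on the second
  moment of randomly weighted gradient descent in linear regression. Under
  their step-size condition, each iteration contracts the pair formed by the
  mean and the second moment of the error, in a weighted maximum norm. The
  result for constant step-sizes then follows from Banach's fixed point
  theorem, and the result for decaying step-sizes from a scalar inequality. The
  same argument weakens the hypotheses and removes a factor linear in the
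  number of iterations from the constant step-size bound. An example with two
  data points attains the resulting rate.
\end{abstract}

\section{Introduction}

Many training algorithms attach a fresh random weight to each observation before
computing a gradient. Mini-batching and importance sampling are the most
familiar examples. When no parameter fits all observations, the noise from the
weights persists at the minimum of the expected loss. The step-sizes then decide
whether the iterates settle down or keep fluctuating, and the second moment
matrix of the error records the size and direction of these fluctuations.

For linear regression, Clara and Mash'al \cite{CM25} determine the limit of this
matrix under any weighting distribution with four moments. Their main
convergence result, Theorem 3.4 of \cite{CM25}, gives non-asymptotic rates in
spectral norm for both decaying and constant step-sizes. The obstacle in its
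proof is that the second moment does not obey a closed recursion, since the mean
of the error feeds into it. They treat this contribution as a remainder. This
requires a separate rate for the mean, a bound on each remainder, an expansion
of the $k$\textsuperscript{th} moment matrix into sums of composed operators,
estimates for these sums, and a comparison with a Neumann series.

Here, we replace these five steps by one inequality. The mean $\bfm$ and the
second moment $A$ jointly obey a closed recursion, and we show that it is a
contraction in the norm \begin{align*}
  \norm[\big]{(\bfm, A)}_\lambda = \max\big\{\lambda \norm{\bfm}_2,\,
  \norm{A}\big\}
\end{align*} once $\lambda$ is large. On the unit ball of this norm, the
influence of $\bfm$ on $A$ has size $O(1 / \lambda)$. The step-size condition of
\cite{CM25} is a strict inequality, so it leaves room to absorb such a term. One
value of $\lambda$ serves all iterations, which lets us treat decaying and
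constant step-sizes together. Beyond basic linear algebra, the proof uses only
the Cauchy-Schwarz inequality and Banach's fixed point theorem.

Section \ref{sec::model} introduces the algorithm. Section \ref{sec::conv}
states the contraction property and the convergence theorem, followed by a short
account of the stationary distribution. Section \ref{sec::example} shows that
the constant step-size rate is attained, and Section \ref{sec::disc} discusses
the scope of the method. Appendix \ref{sec::proofs} contains the proofs.

\subsection{Related Work}

The proof in \cite{CM25} builds on the analysis of dropout in \cite{CLS24}.
Operator recursions for the second moment of stochastic gradient descent (SGD)
appear earlier in \cite{DB15, JKK+17}. The mean drops out of these recursions in
two special cases: when the algorithm starts at the minimizer, as in the
variance analysis of \cite{JKK+17}, and when the data can be interpolated, as in
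\cite{ZWB+22}. The theorem of \cite{CM25} assumes neither.

Tracking both moments at once is an established idea. Wang, Agaskar, and Lu
\cite{WAL15} use a lifted linear recursion to compute the mean squared error of
the randomized Kaczmarz method. The work closest to ours in method is that of Hu
and Syed \cite{HS19} on temporal difference learning. For a constant step-size
and i.i.d.\ noise with finitely many values, their Theorem 1 writes the two
moments as a block triangular affine system, and Lemma \ref{lem::moments} below
is the corresponding identity for random weights. They deduce geometric
convergence from a spectral radius hypothesis, with an arbitrarily small loss in
the rate, and verify the hypothesis for small step-sizes by eigenvalue
perturbation. Spectral radii do not in general control products of different
operators, which arise when the step-size varies. Our contribution is the common
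contraction estimate in Lemma \ref{lem::contract}, and the resulting proof of
both parts of the theorem.

The remaining ingredients are classical. Rescaling coordinates to shrink the
off-diagonal part of a triangular matrix is the device behind Lemma 5.6.10 of
\cite{HJ13}. Our bound for element-wise products is due to Schur \cite{Sch11},
and the scalar recursion for decaying step-sizes is of the type studied by Chung
\cite{Chu54}, see also \cite{MB11}. We prove the versions that we need. For
stationary distributions, we follow the coupling method of \cite{WS04, DDB20,
LSW24, CM25}.

\subsection{Notation}

We keep the notation of \cite{CM25} where possible. Vectors carry the Euclidean
norm $\norm{\,\cdot\,}_2$ and matrices the spectral norm $\norm{\,\cdot\,}$. The
symbols $A\tran$ and $\sigminp(A)$ stand for the transpose and the smallest
non-zero singular value of $A$, and $A \odot B$ has entries $A_{ij} B_{ij}$. We
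write $\calW_q$ for the Wasserstein distance of order $q$ and $\zeta(s) =
\sum_{k \geq 1} k^{-s}$ for $s > 1$.

\section{Linear Regression with Randomly Weighted Gradients}
\label{sec::model}

Fix a non-zero data matrix $X \in \R^{n \times d}$ and labels $\bfY \in \R^n$.
Let $D_1, D_2, \ldots$ be independent copies of a random diagonal $(n \times
n)$-matrix $D$, whose entries may depend on each other. A gradient step of size
$\alpha_k > 0$ on the loss $\frac{1}{2} \norm{D_k (\bfY - X \bfw)}_2^2$ reads
\begin{align}
  \label{eq::iterates}
  \whw_{k + 1} = \whw_k + \alpha_k X\tran D_k^2 \big(\bfY - X \whw_k\big).
\end{align} The initial guess $\whw_1$ is independent of the weights. As in
\cite{CM25}, the expectation $\E_D$ averages over the weights and holds $\whw_1$
fixed.

Put $M_2 = \E[D^2]$ and $\whbbX = X\tran M_2 X$. Let $\whw$ be the minimum-norm
minimizer of the expected loss $\frac{1}{2} \norm{M_2^{1 / 2} (\bfY - X
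\bfw)}_2^2$ and let $\bfr = \bfY - X \whw$ be its residual. Minimality of the
norm gives $\whw \perp \ker(X)$, and the normal equations give $X\tran M_2 \bfr
= \bfzero$. Splitting $D_k^2 = M_2 + \Delta_k$ in \eqref{eq::iterates}, the
error $\bfz_k = \whw_k - \whw$ therefore satisfies \begin{align}
  \label{eq::error}
  \bfz_{k + 1} = \big(I - \alpha_k \whbbX\big) \bfz_k + \alpha_k X\tran \Delta_k
  \big(\bfr - X \bfz_k\big),
\end{align} where the diagonal matrix $\Delta_k$ is centered and independent of
$\bfz_k$.

\section{Convergence Analysis via Contraction}
\label{sec::conv}

\subsection{Joint Convergence of the First and Second Moments}

Our objects of study are $\bfm_k = \E_D[\bfz_k]$ and $A_k = \E_D[\bfz_k
\bfz_k\tran]$. We adopt the standing assumptions of \cite{CM25}.

\begin{assumption}
  \label{ass::main}
  \begin{enumerate}
    \item With $\bar\alpha = \sup_k \alpha_k$, we have $\bar\alpha \norm{\whbbX}
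      < 1$ and $\sum_k \alpha_k = \infty$.
    \item Almost surely, $\whw_1 \perp \ker(X)$.
    \item The entries of $D$ have finite fourth moments, and $M_2$ is
      invertible.
  \end{enumerate}
\end{assumption}

Let $\Sigma_D$ be the covariance matrix of $(D_{11}^2, \ldots, D_{nn}^2)$ and
abbreviate \begin{align*}
  \mu = \sigminp(\whbbX), \qquad \nu = \max_i \Sigma_{D, ii} \leq
  \norm{\Sigma_D}, \qquad c = \nu \norm{X}^2 \norm{\bfr}_2^2.
\end{align*} The limit in \cite{CM25} is described by the affine operator
$S_\alpha(A) = \Slin_\alpha(A) + \Sint_\alpha$, where \begin{align*}
  \Slin_\alpha(A) &= \big(I - \alpha \whbbX\big) A \big(I - \alpha \whbbX\big) +
  \alpha^2 X\tran \big(\Sigma_D \odot (X A X\tran)\big) X,\\
  \Sint_\alpha &= \alpha^2 X\tran \big(\Sigma_D \odot (\bfr \bfr\tran)\big) X.
\end{align*} Since $I - \alpha \whbbX$ fixes every vector in $\ker(X)$, both
$S_\alpha$ and $\Slin_\alpha$ preserve the space $\calK = \{A \in \R^{d \times
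d} : \ker(X) \subset \ker(A)\}$.

Let $P$ be the orthogonal projection onto $\ker(X)^\perp$ and set $Q_\alpha = P
- \alpha \whbbX$. Invertibility of $M_2$ gives $\ker(\whbbX) = \ker(X)$. Hence,
the symmetric matrix $Q_\alpha$ vanishes on $\ker(X)$, and its other eigenvalues
are $1 - \alpha \sigma$ for the non-zero eigenvalues $\sigma$ of $\whbbX$. In
particular, \begin{align}
  \label{eq::Q}
  \norm{Q_\alpha} = 1 - \alpha \mu \in (0, 1) \qquad \text{for } 0 < \alpha \leq
  \bar\alpha.
\end{align} We now define an affine map on $\R^d \times \R^{d \times d}$ by
\begin{align*}
  T_\alpha(\bfm, A) &= \Big(Q_\alpha \bfm,\ Q_\alpha A Q_\alpha + \alpha^2
  X\tran \big(\Sigma_D \odot R(\bfm, A)\big) X\Big),\\
  R(\bfm, A) &= X A X\tran - X \bfm \bfr\tran - \bfr \bfm\tran X\tran + \bfr
  \bfr\tran.
\end{align*} The matrix $R(\bfm_k, A_k)$ is the second moment of the current
residual $\bfr - X \bfz_k$. Comparing definitions shows that \begin{align}
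  \label{eq::TS}
  T_\alpha(\bfzero, A) = \big(\bfzero, S_\alpha(A)\big) \qquad \text{whenever }
  A = P A P.
\end{align} Unlike $S_\alpha$, the map $T_\alpha$ propagates the moments without
a remainder.

\begin{lemma}
  \label{lem::moments}
  Under Assumption \ref{ass::main}, $(\bfm_{k + 1}, A_{k + 1}) =
  T_{\alpha_k}(\bfm_k, A_k)$ for all $k \geq 1$.
\end{lemma}

Suppose now that \begin{align}
  \label{eq::step}
  \bar\alpha < \dfrac{\mu}{\mu^2 + \nu \norm{X}^4}.
\end{align} The hypothesis in \cite{CM25} has $\norm{\Sigma_D}$ in place of
$\nu$, so it implies \eqref{eq::step}. As the inequality is strict, we may fix
$\lambda > 0$ so large that \begin{align}
  \label{eq::lambda}
  \bar\alpha \left(\mu^2 + \nu \norm{X}^4 + \dfrac{2 \nu \norm{X}^3
  \norm{\bfr}_2}{\lambda}\right) \leq \mu.
\end{align}

\begin{lemma}
  \label{lem::contract}
  Under Assumption \ref{ass::main} and \eqref{eq::lambda}, each map $T_\alpha$
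  with $0 < \alpha \leq \bar\alpha$ is $(1 - \alpha \mu)$-Lipschitz in the norm
  $\norm{(\bfm, A)}_\lambda = \max\{\lambda \norm{\bfm}_2, \norm{A}\}$.
  Moreover, $\norm{T_\alpha(\bfzero, 0)}_\lambda \leq c \alpha^2$.
\end{lemma}

Measuring the distance of $(\bfm_k, A_k)$ to the origin gives the first part of
the main theorem. Measuring its distance to the fixed point of $T_\alpha$ gives
the second.

\begin{theorem}
  \label{thm::main}
  Let Assumption \ref{ass::main} and \eqref{eq::step} hold. Choose $\lambda$ as
  in \eqref{eq::lambda} and put $C_0 = \max\{\lambda \norm{\bfz_1}_2,
  \norm{\bfz_1}_2^2\}$. \begin{enumerate}
    \item If $\alpha_k \to 0$, and in particular if $\sum_k \alpha_k^2 <
      \infty$, then $A_k \to 0$. If $\alpha_k = \alpha / k$, then for all $k
      \geq 1$ \begin{align*}
        \norm{A_{k + 1}} \leq \dfrac{C_1}{k^{\alpha \mu}}, \qquad C_1 = C_0 + 2
        c \alpha^2 \zeta(2 - \alpha \mu) < \infty.
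      \end{align*}
    \item If $\alpha_k = \alpha$ for all $k$, then $\id - \Slin_\alpha$ is
      invertible on $\calK$, and for all $k \geq 1$ \begin{align*}
        \norm[\Big]{A_{k + 1} - \big(\id - \Slin_\alpha\big)\inv_{\calK}
        \big(\Sint_\alpha\big)} \leq C_2 (1 - \alpha \mu)^k, \qquad C_2 = C_0 +
        \dfrac{c \alpha}{\mu}.
      \end{align*}
  \end{enumerate}
\end{theorem}

This contains Theorem 3.4 of \cite{CM25} in full. The hypotheses are weaker, the
constants depend only on $X$, $\bfY$, $\whw_1$, $\alpha$, $\E[D^2]$, and
$\E[D^4]$, and $(1 - \alpha \mu)^k$ is smaller than the rate $(2 + k \alpha^2)
e^{- \alpha \mu (k - 1)}$ stated there. The two proofs share the computation of
a single step and the elementary estimate for the terms involving $A$. All
further work with the remainder is replaced by the choice \eqref{eq::lambda}.

The weight $\lambda$, and with it $C_2$, may grow as $\alpha$ approaches the
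threshold in \eqref{eq::step}. This can be avoided by settling for the rate
$e^{- \alpha \mu k}$. Take instead any $\lambda > 0$ with $\lambda \mu^2 \geq 6
\nu \norm{X}^3 \norm{\bfr}_2$. By \eqref{eq::step}, the left-hand side of the
estimate \eqref{eq::key} in the proof of Lemma \ref{lem::contract} is then at
most $1 - \alpha \mu + (\alpha \mu)^2 / 3 \leq e^{- \alpha \mu}$, so $T_\alpha$
is $e^{- \alpha \mu}$-Lipschitz. The error in (b) is thus at most $(C_0 + c /
\mu^2) e^{- \alpha \mu k}$, where $C_0$ no longer depends on $\alpha$.

\subsection{Bounded Weights and the Stationary Distribution}

For bounded weights, \cite{CM25} also prove convergence in distribution. This is
independent of Theorem \ref{thm::main}. We include it because it follows the
same pattern, with the law of the iterate in place of its two moments. The
argument is the standard one, and we claim no novelty for it.

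\begin{theorem}
  \label{thm::stat}
  Let parts (b) and (c) of Assumption \ref{ass::main} hold. Suppose $\norm{D}
  \leq \tau$ almost surely and $\alpha_k = \alpha$ with $\alpha \tau^2
  \norm{X}^2 < 2$. For $q \geq 1$, put $p = \max\{q, 2\}$ and $\gamma = \alpha
  \mu (2 - \alpha \tau^2 \norm{X}^2)$. Any two runs $\bfu_k$ and $\bfv_k$ of
  \eqref{eq::iterates} that start in $\ker(X)^\perp$ and share their weights
  satisfy \begin{align*}
    \E_D\big[\norm{\bfu_{k + 1} - \bfv_{k + 1}}_2^q\big]^{1 / q} \leq (1 -
    \gamma)^{k / p} \norm{\bfu_1 - \bfv_1}_2.
  \end{align*} There is exactly one stationary law $\pi_\infty$ on
  $\ker(X)^\perp$. If $\whw_1$ has a finite $q$\textsuperscript{th} moment, then
  the laws $\pi_k$ of $\whw_k$ satisfy $\calW_q(\pi_{k + 1}, \pi_\infty) \leq
  e^{- \gamma k / p}\, \calW_q(\pi_1, \pi_\infty) < \infty$.
\end{theorem}

For $q \geq 2$, these are the rates in Theorem 3.6 of \cite{CM25}. That theorem
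has $q$ in place of $p$ also for $q < 2$, which needs the correction made here.
Indeed, if $n = d = 1$, $X = D = \tau = 1$, and $\alpha < 1$, then each step
multiplies distances by exactly $1 - \alpha = (1 - \gamma)^{1 / 2}$.

\section{Sharpness for a Specific Random Weighting}
\label{sec::example}

Classical SGD on two data points attains the rate in Theorem \ref{thm::main}(b).
Take $d = 1$, $X = (1, 2)\tran$, and $\bfY = (2, -1)\tran$, and let $D$ equal
$\mathrm{diag}(1, 0)$ or $\mathrm{diag}(0, 1)$ with probability $1 / 2$ each.
Then $\whw = 0$, $\mu = 5 / 2$, and \eqref{eq::step} reads $\alpha < 1 / 5$. One
step sends the error $z$ to either $(1 - \alpha) z + 2 \alpha$ or $(1 - 4
\alpha) z - 2 \alpha$. Averaging these two values and their squares gives $m_k =
(1 - \alpha \mu)^{k - 1} z_1$ and \begin{align*}
  A_{k + 1} = \beta A_k + 6 \alpha^2 m_k + 4 \alpha^2, \qquad \beta = \dfrac{(1
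  - \alpha)^2 + (1 - 4 \alpha)^2}{2}.
\end{align*} Since $1 - \alpha \mu - \beta = \alpha (5 - 17 \alpha) / 2 > 0$,
the limit is $A_\infty = 4 \alpha^2 / (1 - \beta)$ and \begin{align*}
  A_{k + 1} - A_\infty = \beta^k \big(z_1^2 - A_\infty\big) + \dfrac{12 \alpha
  z_1}{5 - 17 \alpha} \Big((1 - \alpha \mu)^k - \beta^k\Big).
\end{align*} For $z_1 \neq 0$, this has exact order $(1 - \alpha \mu)^k$ at
every admissible step-size. The second moment can therefore converge as slowly
as the mean, which explains why measuring both in one norm costs nothing in the
worst-case rate.

\section{Discussion and Outlook}
\label{sec::disc}

The proof rests on two features of the model. Affine updates with independent
weights close the recursion for the first two moments, and condition
\eqref{eq::step} makes the second moment, taken on its own, contract strictly
faster than the mean. Other affine schemes, such as the dropout iterates of
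\cite{CLS24}, are natural candidates for the same treatment. Weights that adapt
to the current iterate generally destroy the first feature and would need a
different idea.

Our sharpness claim concerns only the constant step-size rate. Condition
\eqref{eq::step} is sufficient for convergence but not necessary, and we have
kept the exponent $\alpha \mu$ of \cite{CM25} in Theorem \ref{thm::main}(a)
without trying to improve it.

\begin{thebibliography}{ZWB+22}

\bibitem[Chu54]{Chu54} K.~L. Chung. On a stochastic approximation method.
  \emph{Annals of Mathematical Statistics} 25 (1954), 463--483.

\bibitem[CLS24]{CLS24} G.~Clara, S.~Langer, and J.~Schmidt-Hieber. Dropout
  regularization versus $\ell_2$-penalization in the linear model. \emph{Journal
  of Machine Learning Research} 25 (2024).

\bibitem[CM25]{CM25} G.~Clara and Y.~Mash'al. The interplay of statistics and
  noisy optimization: Learning linear predictors with random data weights.
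  arXiv:2512.10188, 2025.

\bibitem[DB15]{DB15} A.~D\'efossez and F.~Bach. Averaged least-mean-squares:
  Bias-variance trade-offs and optimal sampling distributions. \emph{AISTATS},
  2015.

\bibitem[DDB20]{DDB20} A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap
  between constant step size stochastic gradient descent and Markov chains.
  \emph{Annals of Statistics} 48 (2020), 1348--1382.

\bibitem[HJ13]{HJ13} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}.
  Second edition, Cambridge University Press, 2013.

\bibitem[HS19]{HS19} B.~Hu and U.~A. Syed. Characterizing the exact behaviors of
  temporal difference learning algorithms using Markov jump linear system
  theory. \emph{NeurIPS}, 2019. arXiv:1906.06781.

\bibitem[JKK+17]{JKK+17} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K.
  Pillutla, and A.~Sidford. A Markov chain theory approach to characterizing the
  minimax optimality of stochastic gradient descent (for least squares).
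  arXiv:1710.09430, 2017.

\bibitem[LSW24]{LSW24} J.~Li, J.~Schmidt-Hieber, and W.~B. Wu. Asymptotics of
  stochastic gradient descent with dropout regularization in linear models.
  arXiv:2409.07434, 2024.

\bibitem[MB11]{MB11} E.~Moulines and F.~Bach. Non-asymptotic analysis of
  stochastic approximation algorithms for machine learning. \emph{NeurIPS},
  2011.

\bibitem[Sch11]{Sch11} I.~Schur. Bemerkungen zur Theorie der beschr\"ankten
  Bilinearformen mit unendlich vielen Ver\"anderlichen. \emph{Journal f\"ur die
  reine und angewandte Mathematik} 140 (1911), 1--28.

\bibitem[Vil09]{Vil09} C.~Villani. \emph{Optimal Transport: Old and New}.
  Springer, 2009.

\bibitem[WAL15]{WAL15} C.~Wang, A.~Agaskar, and Y.~M. Lu. Randomized Kaczmarz
  algorithm for inconsistent linear systems: An exact MSE analysis.
  arXiv:1502.00190, 2015.

\bibitem[WS04]{WS04} W.~B. Wu and X.~Shao. Limit theorems for iterated random
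  functions. \emph{Journal of Applied Probability} 41 (2004), 425--436.

\bibitem[ZWB+22]{ZWB+22} D.~Zou, J.~Wu, V.~Braverman, Q.~Gu, and S.~M. Kakade.
  Risk bounds of multi-pass SGD for least squares in the interpolation regime.
  arXiv:2203.03159, 2022.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec::conv}}
\label{sec::proofs}

Since $\Delta = D^2 - M_2$ is diagonal, $(\Delta B \Delta)_{ij} = \Delta_{ii}
\Delta_{jj} B_{ij}$ for any fixed $(n \times n)$-matrix $B$. Hence,
\begin{align}
  \label{eq::hadamard}
  \E[\Delta B \Delta] = \Sigma_D \odot B.
\end{align}

\subsection{Proof of Lemma \ref{lem::moments}}

The vector $\bfz_1$ and all increments in \eqref{eq::iterates} are orthogonal to
$\ker(X)$, so $\bfz_k = P \bfz_k$ and \eqref{eq::error} becomes \begin{align*}
  \bfz_{k + 1} = Q_{\alpha_k} \bfz_k + \alpha_k X\tran \Delta_k \big(\bfr - X
  \bfz_k\big).
\end{align*} The matrix $\Delta_k$ is square integrable, centered, and
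independent of $\bfz_k$. Thus, each $\bfz_k$ is square integrable by induction,
and the second summand is centered and uncorrelated with the first. Its second
moment is $\alpha_k^2 X\tran \big(\Sigma_D \odot R(\bfm_k, A_k)\big) X$ by
\eqref{eq::hadamard}. The first summand has mean $Q_{\alpha_k} \bfm_k$ and
second moment $Q_{\alpha_k} A_k Q_{\alpha_k}$. \qed

\subsection{Proof of Lemma \ref{lem::contract}}

Every unit vector $\bfu$ satisfies $\E \norm{\Delta \bfu}_2^2 = \sum_i
\Sigma_{D, ii} u_i^2 \leq \nu$. By \eqref{eq::hadamard} and the Cauchy-Schwarz
inequality, \begin{align}
  \label{eq::schur}
  \norm{\Sigma_D \odot B} = \sup_{\norm{\bfu}_2 = \norm{\bfv}_2 = 1}
  \E\big[(\Delta \bfu)\tran B (\Delta \bfv)\big] \leq \nu \norm{B}.
\end{align} Taking $B = \bfr \bfr\tran$ gives $\norm{T_\alpha(\bfzero,
0)}_\lambda \leq c \alpha^2$.

The linear part of $T_\alpha$ results from deleting $\bfr \bfr\tran$ in $R(\bfm,
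A)$. Apply it to a pair in the unit ball, meaning $\norm{\bfm}_2 \leq 1 /
\lambda$ and $\norm{A} \leq 1$. By \eqref{eq::Q}, the first component satisfies
$\lambda \norm{Q_\alpha \bfm}_2 \leq 1 - \alpha \mu$. By \eqref{eq::Q},
\eqref{eq::schur}, and then \eqref{eq::lambda}, the second component has norm at
most \begin{align}
  \label{eq::key}
  (1 - \alpha \mu)^2 + \alpha^2 \nu \norm{X}^2 \left(\norm{X}^2 + \dfrac{2
  \norm{X} \norm{\bfr}_2}{\lambda}\right) \leq 1 - 2 \alpha \mu + \alpha \mu = 1
  - \alpha \mu.
\end{align} The linear part therefore has operator norm at most $1 - \alpha
\mu$. \qed

\subsection{Proof of Theorem \ref{thm::main}}

(a) Put $x_k = \norm{(\bfm_k, A_k)}_\lambda$, so that $x_1 = C_0$ and
$\norm{A_k} \leq x_k$. The two lemmas give \begin{align}
  \label{eq::scalar}
  x_{k + 1} \leq (1 - \alpha_k \mu) x_k + c \alpha_k^2.
\end{align} Suppose $\alpha_k \to 0$ and fix $\eps > 0$. For all large $k$ we
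have $c \alpha_k \leq \mu \eps$, and hence $x_{k + 1} - \eps \leq (1 - \alpha_k
\mu) (x_k - \eps)$. The product of the factors $1 - \alpha_k \mu \in (0, 1)$
tends to zero because $\sum_k \alpha_k = \infty$, so $\limsup_k x_k \leq \eps$.
This proves $A_k \to 0$.

For $\alpha_k = \alpha / k$, put $s = \alpha \mu \in (0, 1)$ and multiply
\eqref{eq::scalar} by $(k + 1)^s$. Since $(1 + 1 / k)^s (1 - s / k) \leq e^{s /
k} e^{- s / k} = 1$ and $(k + 1)^s \leq 2 k^s$, \begin{align*}
  (k + 1)^s x_{k + 1} \leq k^s x_k + 2 c \alpha^2 k^{s - 2}.
\end{align*} Summing these inequalities yields $(k + 1)^s x_{k + 1} \leq C_1$.

\medskip

\noindent (b) By Lemma \ref{lem::contract} and Banach's fixed point theorem,
$T_\alpha$ has a unique fixed point. It takes the form $(\bfzero, A_\infty)$,
since $\norm{Q_\alpha} < 1$. The same lemma gives $\norm{A_\infty} \leq (1 -
\alpha \mu) \norm{A_\infty} + c \alpha^2$, that is, $\norm{A_\infty} \leq c
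\alpha / \mu$. Together with Lemma \ref{lem::moments}, \begin{align*}
  \norm{A_{k + 1} - A_\infty} \leq (1 - \alpha \mu)^k \norm[\big]{(\bfm_1, A_1 -
  A_\infty)}_\lambda \leq C_2 (1 - \alpha \mu)^k.
\end{align*}

It remains to identify $A_\infty$. As $P Q_\alpha = Q_\alpha = Q_\alpha P$ and
$X P = X$, the fixed point equation gives $A_\infty = P A_\infty P$. Thus,
$A_\infty \in \calK$, and $A_\infty = S_\alpha(A_\infty)$ by \eqref{eq::TS}.
Conversely, suppose $A = S_\alpha(A)$ with $A \in \calK$, so that $A = A P$.
Multiplying on the left by $I - P$ gives $(I - P) A = (I - P) A Q_\alpha$, which
forces $(I - P) A = 0$ because $\norm{Q_\alpha} < 1$. Then $A = P A P$, so
$(\bfzero, A)$ is fixed by $T_\alpha$ and $A = A_\infty$. The linear equation
$(\id - \Slin_\alpha)(A) = \Sint_\alpha$ therefore has $A_\infty$ as its only
solution in $\calK$. It follows that $\id - \Slin_\alpha$ is injective, hence
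invertible, on this finite-dimensional space, and that $A_\infty = (\id -
\Slin_\alpha)\inv_{\calK}(\Sint_\alpha)$. \qed

\subsection{Proof of Theorem \ref{thm::stat}}

The symmetric matrix $K = \alpha X\tran D^2 X$ has its eigenvalues in $[0, t]$,
where $t = \alpha \tau^2 \norm{X}^2 < 2$. Hence, $\norm{(I - K) \bfu}_2^2 \leq
\norm{\bfu}_2^2 - (2 - t) \bfu\tran K \bfu \leq \norm{\bfu}_2^2$. For $\bfu
\perp \ker(X)$, we have $\E[\bfu\tran K \bfu] \geq \alpha \mu \norm{\bfu}_2^2$
and so \begin{align*}
  \E \norm{(I - K) \bfu}_2^p \leq \norm{\bfu}_2^{p - 2}\, \E \norm{(I - K)
  \bfu}_2^2 \leq (1 - \gamma) \norm{\bfu}_2^p.
\end{align*} Each step multiplies $\bfu_k - \bfv_k \perp \ker(X)$ by an
independent copy of $I - K$. Iterating the last display and applying Jensen's
inequality with $q \leq p$ proves the first claim.

The laws on $\ker(X)^\perp$ with finite $q$\textsuperscript{th} moment form a
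complete metric space under $\calW_q$ (Theorem 6.18 of \cite{Vil09}). One step
of \eqref{eq::iterates} preserves this space, being affine with bounded
coefficients. Integrating the first claim over couplings of the initial laws
shows that it is a $(1 - \gamma)^{1 / p}$-contraction. Banach's theorem now
provides a stationary law $\pi_\infty$ and the stated rate. In particular, the
iterates converge weakly to $\pi_\infty$ from every point of $\ker(X)^\perp$,
and by bounded convergence from every initial law on this space. Thus,
$\pi_\infty$ is the only stationary law there, and it does not depend on $q$.
\qed

\end{document}
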